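\documentclass[leqno,12pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{stmaryrd}
\usepackage{xcolor}
\usepackage{mathpazo}

\definecolor{myblue}{rgb}{.9,.9,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\co}[2]{\llbracket{#1},{#2}\rrbracket}
\newcommand{\prox}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Stadium norm and a convex quartic:\\
a short route to the dual ball projector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

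\begin{abstract}
\noindent
The stadium norm measures earth work in road design. Bauschke, Koch, and
Phan made it usable in splitting algorithms by finding the projector onto
its dual ball in closed form. We give a short, elementary proof of their
theorem. Maximizing a quadratic on $[-1,1]$ proves the norm property and
identifies the dual ball. Minimizing a convex quartic on the same interval
then gives the projection of every exterior point, including the points
that project onto a corner. The gradient and the proximity operators
follow in a few lines.
\end{abstract}

\setlength{\parskip}{6pt}

\section{Introduction}

\subsection{The projection problem}

Our setting is the Euclidean plane
\begin{empheq}[box=\mybluebox]{equation}
X=\RR^2,
\end{empheq}
on which the \emph{stadium norm} is given by $f(0)=0$ and
\begin{empheq}[box=\mybluebox]{equation}\label{e:f}
f(x)=\frac{x_1^2+x_2^2+2\max\{0,x_1x_2\}}{|x_1|+|x_2|}
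\quad\text{for}\quad x=(x_1,x_2)\neq 0.
\end{empheq}
If the height of a road above the ground varies affinely from $x_1$ to
$x_2$ over a horizontal distance $\tau$, then the area to be cut or filled
is $\tau f(x)/2$. To minimize such areas by Douglas--Rachford splitting,
one needs the proximity operator of $f$. Evaluating it amounts to solving,
for a given $x\in X$, the problem
\begin{empheq}[box=\mybluebox]{equation}\label{e:prob}
\text{minimize}\quad\|x-y\|\quad\text{subject to}\quad y\in B_*,
\end{empheq}
where $B_*=\menge{y\in X}{\scal{y}{z}\leq 1\text{ whenever }f(z)\leq 1}$
is the \emph{dual ball} of $f$.

The central theorem of Bauschke, Koch, and Phan
\cite[Theorem~5.3]{BKP} solves \eqref{e:prob} in closed
form.\footnote{For papers with an arXiv number, result numbers and
descriptions of proofs refer to the arXiv version.}
Their proof shows that $f$ is convex by gluing four quadrants (see
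\cite{BLP} for a general theory of such gluing), recovers $B_*$ from the
gradients of $f$, and analyzes a distance function in polar coordinates.
The closest later result known to us is the computation, by Combettes and
M\"uller \cite[Example~2.5]{CM20}, of the proximity operator of the
perspective of the Huber function. For projections onto a whole parabola
and onto its epigraph, see \cite{ABL} and \cite{BLW}, respectively.

\subsection{Objective and outline of this paper}

Our aim is a direct proof of \cite[Theorem~5.3]{BKP}, including the fact
that $f$ is a norm. The ball $B_*$ is bounded by two parabolic arcs, and
the squared distance from an exterior point to a point of the nearer arc is
a \emph{convex} polynomial in the parameter of the arc. It is therefore
enough to clip its only critical point to the parameter interval.

The proof occupies Sections~\ref{s:ball} and~\ref{s:proj}. In
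Section~\ref{s:prox}, we deduce the gradient and the proximity operators.
Together, these sections also reprove Theorem~4.1, Proposition~4.2, and the
stadium case of Theorem~5.4 in \cite{BKP}. Section~\ref{s:compare} compares
the argument with earlier ones and records what it borrows from them.

\subsection{Notation}

Cube roots are real, and $\sgn 0=0$. Two textbook facts enter the main
proof. First, if $C\subseteq X$ is nonempty, closed, and convex, then each
$x\in X$ has a unique nearest point $\prox_C(x)$ in $C$
\cite[Theorem~3.14]{BC}. On the real line, we likewise write
$\prox_{[-1,1]}(r)=\max\{-1,\min\{1,r\}\}$. Second, if $g$ is a norm on
$X$, then its \emph{dual}
\begin{equation}\label{e:dual}
g_*\colon x\mapsto\max\menge{\scal{x}{y}}{g(y)\leq1}
\quad\text{is a norm, and}\quad (g_*)_*=g
\end{equation}
\cite[Section~15]{Rock}. The dual ball of a norm is the closed unit ball of
its dual.

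\section{The stadium norm and its dual ball}
\label{s:ball}

We use coordinates along the two diagonals of the plane:
\begin{equation}\label{e:co}
\co{a}{b}:=(a+b,a-b),
\quad\text{so that}\quad
\scal{\co{a}{b}}{\co{u}{v}}=2(au+bv).
\end{equation}
From now on, $x=\co{a}{b}$; that is, $a=\tfrac12(x_1+x_2)$ and
$b=\tfrac12(x_1-x_2)$. By \eqref{e:f}, $f(x)$ equals $|x_1+x_2|$ when
$x_1x_2\geq0$, and $\|x\|^2/|x_1-x_2|$ when $x_1x_2<0$. Since
$x_1x_2=a^2-b^2$, this reads
\begin{equation}\label{e:fab}
f(x)=\begin{cases}
2|a|,&\text{if $|a|\geq|b|$;}\\
(a^2+b^2)/|b|,&\text{if $|a|<|b|$.}
\end{cases}
\end{equation}

\begin{lemma}[dual stadium ball]\label{l:ball}
The function $f$ is a norm. Its dual is
$g\colon y\mapsto\tfrac12|y_1-y_2|+\tfrac1{\sqrt2}\|y\|$, and its dual
ball is
\begin{equation}\label{e:lens}
B_*=\menge{\co{u}{v}}{2|v|\leq 1-u^2}.
\end{equation}
\end{lemma}

\begin{proof}
As the sum of a seminorm and a norm, $g$ is a norm, and
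$g(\co{u}{v})=|v|+\sqrt{u^2+v^2}$. The inequalities
$\sqrt{u^2+v^2}\leq1-|v|$ and $2|v|\leq1-u^2$ each force $|v|\leq1$, so
squaring shows that they are equivalent. Thus the right side of
\eqref{e:lens} is the unit ball of $g$. Maximizing $2(au+bv)$ over this
ball, first with respect to $v$, gives
\begin{equation}\label{e:max}
g_*(x)=\max_{|u|\leq1}\big(2au+|b|(1-u^2)\big).
\end{equation}
This concave function of $u$ has derivative $2(a-|b|u)$. Hence the maximum
is attained at $u=\sgn a$ if $|a|\geq|b|$, and at $u=a/|b|$ otherwise. The
resulting values are those in \eqref{e:fab}. So $f=g_*$, and \eqref{e:dual}
shows that $f$ is a norm with dual $g$.
\end{proof}

\section{Projector onto the dual ball}
\label{s:proj}

By \eqref{e:lens}, the boundary of $B_*$ consists of the points
$\co{u}{\pm\tfrac12(1-u^2)}$ with $|u|\leq1$. Those with the plus sign lie
on the parabola
\begin{equation}\label{e:Gamma}
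\Gamma\colon\RR\to X\colon u\mapsto\co{u}{\tfrac12(1-u^2)}
=\bigg(\frac{1+2u-u^2}{2},\frac{-1+2u+u^2}{2}\bigg).
\end{equation}

\begin{lemma}[clipping the root]\label{l:clip}
Suppose that $x=\co{a}{b}\notin B_*$ and that $b\geq0$. Let $r$ be the
unique real zero of the strictly increasing cubic
$c(u):=u^3+(1+2b)u-2a$. Then
\begin{empheq}[box=\mybluebox]{equation}\label{e:clip}
\prox_{B_*}(x)=\Gamma\big(\prox_{[-1,1]}(r)\big).
\end{empheq}
\end{lemma}

\begin{proof}
Since $x\notin B_*$, its projection is a boundary point of $B_*$. Since
$b\geq0$, of the two boundary points $\co{u}{\pm\tfrac12(1-u^2)}$, the one
with the plus sign is at least as close to $x$ as the other. Hence
$\prox_{B_*}(x)=\Gamma(u)$, where $u$ minimizes
\begin{equation}\label{e:Q}
Q(u):=\tfrac12\|x-\Gamma(u)\|^2=(u-a)^2+\big(b-\tfrac12(1-u^2)\big)^2
\end{equation}
over $[-1,1]$. Now $Q'(u)=2(u-a)+(2b-1+u^2)u=c(u)$. Thus $Q$ strictly
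decreases to the left of $r$ and strictly increases to the right of $r$, so
its minimizer over $[-1,1]$ is $\prox_{[-1,1]}(r)$.
\end{proof}

Writing out \eqref{e:clip} gives the theorem in its original form.

\begin{theorem}[dual stadium ball projector; {\cite[Theorem~5.3]{BKP}}]
\label{t:main}
For $x=(x_1,x_2)\in X$, put
\begin{subequations}
\begin{gather}
\alpha:=\tfrac1{27}\big(1+|x_1-x_2|\big)^3,\qquad
\beta:=\tfrac12\sgn(x_1-x_2)(x_1+x_2),\\
s:=\sqrt[3]{\beta+\sqrt{\beta^2+\alpha}}
+\sqrt[3]{\beta-\sqrt{\beta^2+\alpha}}.\label{e:s}
\end{gather}
\end{subequations}
The projection of $x$ onto the dual ball of the stadium norm is
\begin{equation}\label{e:main}
\prox_{B_*}(x)=
\begin{cases}
(1,1),&\text{if $x_1\geq1$ and $x_2\geq1$;}\\
(-1,-1),&\text{if $x_1\leq-1$ and $x_2\leq-1$;}\\
x,&\text{if $\sqrt{2(x_1^2+x_2^2)}+|x_1-x_2|\leq2$;}\\
\sgn(x_1-x_2)\big(\tfrac{1+2s-s^2}{2},\tfrac{-1+2s+s^2}{2}\big),
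&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We have $B_*=-B_*$, and $s$ is unchanged when $x$ is replaced by $-x$. So
both sides of \eqref{e:main} are odd in $x$, and we may assume that
$x_1\geq x_2$, i.e., $b\geq0$. The condition in the third line says that
$g(x)\leq1$, i.e., $x\in B_*$.

\emph{Case 1:} $x\in B_*$. Then $\prox_{B_*}(x)=x$. If the first or second
line also applies, then $|a|\geq1$, so $x=\pm(1,1)$ by \eqref{e:lens}, and
that line gives $x$ as well.

\emph{Case 2:} $x\notin B_*$. We apply Lemma~\ref{l:clip}. Since
$c(1)=2(1-x_2)$ and $c(-1)=-2(1+x_1)$,
\begin{equation}\label{e:corners}
r\geq1\;\Leftrightarrow\;x_2\geq1
\qquad\text{and}\qquad
r\leq-1\;\Leftrightarrow\;x_1\leq-1.
\end{equation}
As $x_1\geq x_2$ and $\Gamma(\pm1)=\pm(1,1)$, this gives the first two
lines of \eqref{e:main}. In the remaining situation, $|r|<1$ and
$\prox_{B_*}(x)=\Gamma(r)$. Here $b>0$, for otherwise $-1<x_1=x_2<1$ and
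$x\in B_*$. Thus $\sgn(x_1-x_2)=1$ and $\beta=a$. The two cube roots in
\eqref{e:s} have product $-\sqrt[3]{\alpha}=-(1+2b)/3$, and their cubes add
up to $2a$. Cubing their sum yields $s^3=2a-(1+2b)s$. Hence $s=r$, and
\eqref{e:Gamma} gives the fourth line.
\end{proof}

\section{Gradient and proximity operators}
\label{s:prox}

The proof above never differentiates $f$. The gradient can instead be read
off from the maximizer in \eqref{e:max}.

\begin{proposition}[gradient of the stadium norm]\label{p:grad}
On $X\smallsetminus\{0\}$, the norm $f$ is continuously differentiable,
with
\begin{equation}\label{e:grad}
\nabla f(x)=
\begin{cases}
\sgn(x_1+x_2)\,(1,1),&\text{if $x_1x_2\geq0$;}\\[1mm]
\dfrac{\sgn(x_1-x_2)}{(x_1-x_2)^2}
\big(x_1^2-2x_1x_2-x_2^2,\;x_1^2+2x_1x_2-x_2^2\big),
&\text{if $x_1x_2\leq0$.}
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For $x\neq0$, let $p(x):=\sgn(a)(1,1)$ if $|a|\geq|b|$, and
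$p(x):=\sgn(b)\Gamma(a/b)$ if $|a|\leq|b|$. The two expressions agree when
$|a|=|b|$, so $p$ is continuous on $X\smallsetminus\{0\}$. Substituting
$a/b=(x_1+x_2)/(x_1-x_2)$ into \eqref{e:Gamma} shows that $p(x)$ is the
right side of \eqref{e:grad}. By the proof of Lemma~\ref{l:ball}, $p(x)$
maximizes $\scal{x}{\cdot}$ over $B_*$, with value $f(x)$. Therefore, for
all nonzero $x$ and $z$,
\begin{equation}
\scal{p(x)}{z-x}\leq f(z)-f(x)\leq\scal{p(z)}{z-x}.
\end{equation}
As $z\to x$, the outer terms differ by $o(\|z-x\|)$. Thus
$\nabla f(x)=p(x)$.
\end{proof}

For a proper lower semicontinuous convex function $h$ on $X$, let
$\prox_h(x)$ be the minimizer of $h+\tfrac12\|\cdot-x\|^2$, and let
$h^*\colon y\mapsto\sup_z(\scal{y}{z}-h(z))$ be the Fenchel conjugate.
Moreau's decomposition \cite[Theorem~14.3(ii)]{BC} states that, for
$\gamma>0$,
\begin{equation}\label{e:moreau}
x=\prox_{\gamma h}(x)+\gamma\prox_{\gamma^{-1}h^*}(x/\gamma).
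\end{equation}

\begin{proposition}[stadium proximity operators]\label{p:prox}
Let $h:=\lambda f(\cdot-w)$, where $\lambda>0$ and $w\in X$. For every
$\gamma>0$ and $x\in X$, and with $\prox_{B_*}$ given by \eqref{e:main},
\begin{equation}
\prox_{\gamma h}(x)
=x-\gamma\lambda\prox_{B_*}\big(\tfrac{x-w}{\gamma\lambda}\big)
\quad\text{and}\quad
\prox_{\gamma h^*}(x)
=\lambda\prox_{B_*}\big(\tfrac{x-\gamma w}{\lambda}\big).
\end{equation}
\end{proposition}

\begin{proof}
We have $h^*(y)=\scal{y}{w}+\sup_z(\scal{y}{z}-\lambda f(z))$. By
homogeneity, the supremum is $0$ if $y\in\lambda B_*$ and $+\infty$
otherwise. Completing the square gives
$\prox_{\gamma h^*}(x)=\prox_{\lambda B_*}(x-\gamma w)$, which is the
second formula. The first follows from it and \eqref{e:moreau}.
\end{proof}

\section{Comparison with earlier proofs}
\label{s:compare}

\subsection{The original proof}

The formula for $g$, the cubic $c$, and the polynomials in \eqref{e:Gamma}
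are all due to \cite{BKP}, and \eqref{e:s} is Cardano's formula. In
\cite{BKP}, these objects emerge from the computation; in particular, $g$
was found only after the projector, and its duality with $f$ is sketched
there by one-variable calculus. We have reversed the order and worked in the
coordinates \eqref{e:co} from the start. The table shows the effect on each
step.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{0.45\textwidth}|p{0.26\textwidth}}
Step & In \cite{BKP} & Here\\
\hline
$f$ is a norm
& Hessians on quadrants, gluing along segments, a limit for segments
through $0$
& the quadratic \eqref{e:max}\\
\hline
finding $B_*$
& the subdifferential as a convex hull of limits of gradients; polar
coordinates
& the same quadratic\\
\hline
corners
& a division of the plane into five regions, made in advance
& clipping in \eqref{e:clip}\\
\hline
arcs
& trigonometric differentiation, a half-angle substitution, monotonicity
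of a quintic, conversion back to Cartesian form
& the identity $Q'=c$
\end{tabular}
\end{center}

\subsection{Parabolas and perspective functions}

Minimizing a quartic is the standard way to project onto a parabola; see
\cite{ABL}, where up to three critical points have to be compared. In
Lemma~\ref{l:clip}, the choice of the nearer arc guarantees $1+2b>0$, so
there is only one. The set \eqref{e:lens} is also classical: up to a linear
change of variables, it is a reachable set of the double integrator with
bounded control (see, e.g., \cite{HH}).

The result \cite[Example~2.5]{CM20} is not stated for the stadium norm, but
it offers another route to Theorem~\ref{t:main} once Lemma~\ref{l:ball} is
known. For exponent $2$, threshold $1$, and shift $1/2$, it determines the
projector onto $\menge{(v,u)}{|u|\leq1,\;2v\leq1-u^2}$. This set matches
\eqref{e:lens} where $v\geq0$, and the cubic $c$ appears again. That proof
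covers general exponents and Hilbert spaces. It distinguishes four regions,
computes the normal cone at a corner, and handles the arc through the
proximal calculus of \cite[Theorem~3.1, Corollary~3.5, and
Example~3.7]{CM18}. For the present problem, Lemma~\ref{l:clip} replaces
all of these steps.

\subsection{Conclusion}

The theorem rests on two optimization problems over $[-1,1]$:
\begin{itemize}
\setlength{\itemsep}{-3pt}
\item The concave quadratic in \eqref{e:max} gives the norm property, the
dual norm, the dual ball, and the gradient.
\item The convex quartic \eqref{e:Q} gives the projector. The regions that
project onto the corners need not be known beforehand: they come from the
signs of $c(1)$ and $c(-1)$.
\end{itemize}

\end{document}
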